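# Coordinate descent with angle probability beats fixed sampling on every system of rank at least 20, but the Gauss–Southwell rule does not

Claude

*Autonomous unpublished manuscript*

**Abstract** We compare the true mean-square convergence rates of coordinate selection rules for linear systems. Let coordinate descent with fixed positive probabilities have the exact convergence factor $1-\delta$. Multiplying these probabilities by the squared sines of the angles between the residual and the hyperplanes gives the angle probability criterion. For every matrix of rank at least 20, whatever its conditioning, we prove that this criterion has convergence factor at most $e^{-36\delta/35}<1-\delta$. The constant $36/35$ improves to $5/4$ in the ill-conditioned limit. The proof follows two independent runs through a Gaussian kernel and reduces to thirteen explicit numerical inequalities. The corresponding statement for the greedy Gauss–Southwell rule is false. We construct nonsingular matrices with unit columns on which, from an open set of initial vectors, its convergence exponent is arbitrarily close to half that of uniform sampling. The ratio one half is sharp.

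**Keywords** Linear systems, randomized coordinate descent, angle probability, Gauss–Southwell rule, exact convergence rate.

**MSC(2010)** 65F10, 65K05, 68W20.

## 1. Introduction

Consider the linear system

$$Ax=b,\qquad A\in\mathbb R^{m\times n},\quad b\in\mathbb R^m, \tag{1.1}$$

where $A$ has rank $d\ge2$ and no zero column. The system may be overdetermined or underdetermined, and it need not be consistent. We write $x_\star$ for any least squares solution and measure the error by $\|A(x-x_\star)\|_2^2$.

The randomized coordinate descent (RCD) method of Leventhal and Lewis [9], a companion of the randomized Kaczmarz method [14], draws its coordinates from a fixed distribution. Many authors have tried to do better by looking at the residual. Nutini et al. [11] analyzed the Gauss–Southwell rule, Bai and Wu [3] introduced a greedy randomized rule, and Niu and Zheng [10] used residual-based probabilities.

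Yu, Shen and Shao [16] proposed the RCD method with angle probability (RCDA). It selects a hyperplane with probability proportional to the squared sine of its angle with the residual. In their experiments RCD needs between about 2.7 and 4.3 times as many iterations as RCDA, although their convergence bound for RCDA is weaker than the one known for RCD.

The same criterion appears as the proportional rule of Gower, Molitor, Moorman and Needell [7], and as the case $p=2$ of Steinerberger's weighted Kaczmarz method [12]. These works and that of Coleman [4] are the closest to ours. They show that the expected decrease in one step exceeds that of uniform sampling by a factor measuring how uneven the residual is. This factor equals one for a flat residual. The preprint of [7] announces a gain of two, but such a gain cannot hold step by step: for $A=I$ and a flat initial residual, step $k+1$ removes the fraction $1/(n-k)$ of the squared error.

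One-step estimates do not decide which method is faster. If the classical bound for RCD is $(1-\lambda)^k$, its true mean-square rate can be close to $(1-2\lambda)^k$. Exact formulas are given in [1, 2]. An adaptive rule can therefore have a better bound than RCD and still converge more slowly.

In this work we compare the true rates and prove two results.

* **The angle criterion is faster on every matrix of rank at least 20** (Theorem 3.1). It improves strictly on the exact mean-square rate of the fixed distribution to which it is applied. In particular, RCDA beats uniform sampling, which is RCD when the columns have equal norms. No assumption is made on conditioning, sparsity or the shape of the residual.
* **The Gauss–Southwell rule can be almost twice as slow as uniform sampling** (Theorem 4.1), even though it maximizes the decrease at every step. The first result thus depends on more than the size of the individual steps.

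Section 2 describes the exact rate of RCD. Sections 3 and 4 treat the RCDA and Gauss–Southwell methods. Section 5 contains the numerical part of the proof, and Section 6 concludes.

## 2. The RCD method

We write $\|\cdot\|$ for the Euclidean norm, $e_j$ for a coordinate vector and $A_{(j)}$ for the $j$th column of $A$. Fix weights $w_j>0$ with $\sum_jw_j=1$. Identify $\operatorname{range}(A)$ with $\mathbb R^d$, and on this space define

$$a_j=\frac{A_{(j)}}{\|A_{(j)}\|},\qquad P_j=I-a_ja_j^T,\qquad \Sigma=\sum_jw_ja_ja_j^T,\qquad \lambda=\lambda_{\min}(\Sigma)>0 .$$

Note that $\operatorname{tr}\Sigma=1$. For $z\in\mathbb R^d$ we abbreviate $z_j=a_j^Tz$.

> **Algorithm 1** The RCD method with weights $w$
>
> For $k=0,1,\dots$:
> 1. Select $j_k=j$ with probability $w_j$.
> 2. Update $x_{k+1}=x_k+\dfrac{A_{(j_k)}^T(b-Ax_k)}{\|A_{(j_k)}\|^2}\,e_{j_k}$.

The choice in [9] is $w_j=\|A_{(j)}\|^2/\|A\|_F^2$. Put $r_k=A(x_\star-x_k)$. Since $A^T(b-Ax_k)=A^Tr_k$, the update reads

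$$r_{k+1}=P_{j_k}r_k,\qquad \|r_{k+1}\|^2=\|r_k\|^2-(a_{j_k}^Tr_k)^2. \tag{2.1}$$

As in [1, 2], the second moments are governed by the map $\mathcal T(X)=\sum_jw_jP_jXP_j$ on symmetric matrices. For the trace inner product, $\mathcal T$ is an average of orthogonal projections, so it is self-adjoint and positive semidefinite. We denote its largest eigenvalue by $1-\delta$, and we put $\mu=\delta/2$.

**Theorem 2.1.** *The following statements hold.*

(i) *There is a nonzero matrix $X_\star\succeq0$ such that Algorithm 1 satisfies $(1-\delta)^{-k}\,\mathbb E\|r_k\|^2\to r_0^TX_\star r_0$. Thus $1-\delta$ is the exact convergence factor for all $r_0$ outside a proper subspace.*

(ii) *With $L=1/\min_jw_j$, we have $\dfrac{2\lambda}{1+L\lambda}\le\delta<2\lambda$ and $\delta\le\dfrac1d$.*

(iii) *The matrix $\Omega=(I-\mu\Sigma^{-1})^{1/2}$ satisfies $0\prec\Omega\prec I$ and $\operatorname{tr}(\Sigma\Omega^{-2})\le2$.*

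**Proof.** For symmetric $X$, expanding $\operatorname{tr}(X\mathcal T(X))\le(1-\delta)\operatorname{tr}X^2$ gives

$$\sum_jw_j(a_j^TXa_j)^2\le2\operatorname{tr}\big(X^2(\Sigma-\mu I)\big). \tag{2.2}$$

Taking $X=I$ yields $\delta\le1/d$. Taking $X=vv^T$, where $v$ is a unit eigenvector of $\Sigma$ for $\lambda$, yields $\mu<\lambda$.

We have $\mathbb E\|r_k\|^2=r_0^T\mathcal T^k(I)r_0$. By the spectral theorem, $(1-\delta)^{-k}\mathcal T^k(I)$ converges to some $X_\star$. Since $\mathcal T$ preserves the semidefinite order, $X_\star\succeq0$. A leading eigenvector $X$ scaled so that $-I\preceq X\preceq I$ satisfies $-X_\star\preceq X\preceq X_\star$. Hence $X_\star\ne0$, which proves (i).

Next take $X=\Sigma^{-1}+LI$. From $w_ja_ja_j^T\preceq\Sigma$ we get $a_j^TXa_j\le2L$, and so

$$\mathcal T(X)=X-2I-2L\Sigma+\sum_jw_j(a_j^TXa_j)a_ja_j^T\preceq X-2I\preceq\Big(1-\frac{2\lambda}{1+L\lambda}\Big)X .$$

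Pairing with $X_\star$ completes (ii).

Finally, take $X=\Omega^{-2}$ in (2.2). The right side equals $2\operatorname{tr}(\Sigma X)$, and the left side is at least $(\operatorname{tr}\Sigma X)^2$ by Jensen's inequality. This proves (iii). □

Part (iii) lets us compare with $\delta$ without having a formula for it. This is needed for well-conditioned matrices, where $\delta$ need not be close to $2\lambda$.

## 3. The RCDA method

Let $\theta_j$ be the angle between $r_k$ and the hyperplane $a_j^\perp$, so that $\sin^2\theta_j=(a_j^Tr_k)^2/\|r_k\|^2$.

> **Algorithm 2** The RCDA method with weights $w$
>
> For $k=0,1,\dots$:
> 1. Select $j_k=j$ with probability $\dfrac{w_j\sin^2\theta_j}{\sum_iw_i\sin^2\theta_i}=\dfrac{w_j(a_j^Tr_k)^2}{r_k^T\Sigma r_k}$.
> 2. Update $x_{k+1}$ as in Algorithm 1.

If $r_k=0$, the iterates stay constant from then on. Uniform weights give the method of [16]. The weights of [9] give probabilities proportional to $|A_{(j)}^T(b-Ax_k)|^2$, as in [10].

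We shall attach a weight to each run that grows when the run makes little progress. The main point is that the weighted overlap of two independent runs cannot increase. Overlap is measured by

$$K(z,z')=e^{-\|z-z'\|^2/2}.$$

The underlying tools are standard: kernel embeddings of measures [8] and the calculus of piecewise deterministic Markov processes [5].

In dimension $d$, put $G_z(Y)=(2/\pi)^{d/4}e^{-\|Y-z\|^2}$. Then

$$\int F\,G_zG_{z'}\,dY=K(z,z')\;\mathbb E F\Big(\frac{z+z'}2+\frac{\mathcal N}2\Big), \tag{3.1}$$

where $\mathcal N$ is a standard normal vector. We use the same notation in other dimensions.

With $\varrho=1000/999$, define the following functions of one real variable:

$$\begin{aligned}
f(y)&=0.818\,y^2e^{(5.4-y^2)/6}, & c(y)&=y^2\big[0.818+10\big(1-e^{(5.4-y^2)/500}\big)\big],\\
\varphi(y)&=\big(y^2-\tfrac5{12}\big)e^{-y^2/5}, & \zeta(y)&=e^{-y^2},
\end{aligned}$$

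$$Q(y)=10.818\big(y^2-\tfrac14\big)-10e^{0.0108}\varrho^{5/2}\Big(y^2-\frac1{4\varrho}\Big)e^{-2y^2/999}-y^2,$$

$$\Lambda(B)=\max\{4.1-2.8275B,\ \ 3.215-1.0575B\}.$$

Completing squares gives, for real $z,z'$,

$$f(z)e^{-z'^2/2}=C_0\int\varphi G_z\int\zeta G_{z'},\qquad C_0=0.818\,e^{0.9}\,\frac{36}{25}\sqrt{\frac6{5\pi}}<\frac95, \tag{3.2}$$

$$\mathbb E\big[Q(z+\mathcal N/2)+(z+\mathcal N/2)^2\big]=c(z). \tag{3.3}$$

The function $c$ is convex. Indeed, with $s=y^2/500$,

$$c''(y)=21.636-10e^{0.0108}e^{-s}(2-10s+4s^2),$$

which is positive because $2-10s+4s^2\le2+2s+s^2+s^3/3\le2e^s$.

We need two lemmas. The first is one-dimensional, does not involve $A$, and is proved in Section 5.

**Lemma 3.1.** *Let $\psi=\int G_z\,u(dz)$, where $u$ is a finite nonnegative measure on $\mathbb R$ with compact support. For all $B\in[0,1]$ and $\tau\in\mathbb R$,*

$$\int\varphi\psi\,dy\int\zeta\psi\,dy\le\frac59\int\big[\Lambda(B)+Q(y)+B(y-\tau)^2\big]\psi^2\,dy .$$

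**Lemma 3.2.** *Put*

$$\Theta=\min\Big\{\frac{21}8,\ 2.16(1+d\delta)\Big\},\qquad \kappa(z)=\Theta-\mu\|z\|^2+\sum_jw_jc(z_j).$$

*Every finite nonnegative measure $u$ on $\mathbb R^d$ with compact support satisfies*

$$\iint\sum_jw_jf(z_j)K(P_jz,z')\,u(dz)u(dz')\le\iint\Big[\kappa(z)+\frac\mu4\|z-z'\|^2\Big]K(z,z')\,u(dz)u(dz'). \tag{3.4}$$

**Proof.** Let $\psi=\int G_z\,u(dz)$. Fix $j$ and write $Y=ya_j+Y'$ with $Y'\perp a_j$. We have

$$K(P_jz,z')=e^{-z_j'^2/2}K(P_jz,P_jz').$$

By (3.2), and by (3.1) in the space $a_j^\perp$, it follows that

$$\iint f(z_j)K(P_jz,z')\,u(dz)u(dz')=C_0\int_{a_j^\perp}\Big(\int\varphi(y)\psi(Y)\,dy\Big)\Big(\int\zeta(y)\psi(Y)\,dy\Big)dY' .$$

For fixed $Y'$, the function $y\mapsto\psi(Y)$ has the form required in Lemma 3.1, and both inner integrals are nonnegative. Put $\xi_j=a_j^T\Omega a_j\in(0,1)$. Then $a_j^T\Omega Y=\xi_j(y-\tau)$, where $\tau$ depends only on $Y'$. Lemma 3.1 with $B=\xi_j^2$ bounds the last display by

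$$\int\big[\Lambda(\xi_j^2)+Q(Y_j)+(a_j^T\Omega Y)^2\big]\psi^2\,dY .$$

We now sum with the weights $w_j$. Since $\Omega\Sigma\Omega=\Sigma-\mu I$,

$$\sum_jw_j(a_j^T\Omega Y)^2=\sum_jw_jY_j^2-\mu\|Y\|^2.$$

Write $\bar\Lambda=\sum_jw_j\Lambda(\xi_j^2)$ and $\bar z=(z+z')/2$. By (3.1) and (3.3), the left side of (3.4) is at most

$$\iint\Big[\bar\Lambda-\frac{\mu d}4-\mu\|\bar z\|^2+\sum_jw_jc(\bar z_j)\Big]K(z,z')\,u(dz)u(dz').$$

Here $\|\bar z\|^2=\frac12(\|z\|^2+\|z'\|^2)-\frac14\|z-z'\|^2$, and convexity gives $c(\bar z_j)\le\frac12(c(z_j)+c(z_j'))$. By symmetry in $z$ and $z'$, it remains to show that

$$\bar\Lambda-\frac{\mu d}4\le\Theta. \tag{3.5}$$

The arithmetic–geometric mean inequality gives

$$\Lambda(B)-\frac{1-B}4=\max\{3.85-2.5775B,\ 2.965-0.8075B\}\le1.845+\frac{0.39}B .$$

Thus $\Lambda(\xi^2)\le H(\xi)$, where $H(\xi)=1.845+0.39\xi^{-2}+(1-\xi^2)/4$ is convex on $(0,1]$. Jensen's inequality in an eigenbasis of $\Omega$ gives $H(\xi_j)\le a_j^TH(\Omega)a_j$. Since $\operatorname{tr}(\Sigma(I-\Omega^2))=\mu d$, Theorem 2.1(iii) yields

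$$\bar\Lambda\le\operatorname{tr}(\Sigma H(\Omega))\le1.845+0.78+\frac{\mu d}4=\frac{21}8+\frac{\mu d}4 .$$

On the other hand, $\Lambda(B)\le2.16+2(1-B)$ on $[0,1]$. Also $1-\xi_j^2\le2(1-\xi_j)\le2a_j^T(I-\Omega^2)a_j$, because $\Omega\succeq\Omega^2$. Hence $\bar\Lambda\le2.16+4\mu d\le2.16(1+d\delta)$. This proves (3.5). □

**Theorem 3.1.** *Suppose that $\delta\le1/20$, which holds for every matrix of rank $d\ge20$ and all positive weights. Put*

$$\beta=\max\Big\{\frac{36}{35},\ \frac5{4(1+d\delta)}\Big\}\,\delta .$$

*For every $x_0$ and every $k\ge0$, Algorithm 2 satisfies*

$$\mathbb E\|r_k\|^2\le52\,(1+\beta k)^2e^{-\beta k}\,\|r_0\|^2. \tag{3.6}$$

*In particular,*

$$\limsup_{k\to\infty}\big(\mathbb E\|r_k\|^2\big)^{1/k}\le e^{-\beta}<1-\delta,$$

*where $1-\delta$ is the exact convergence factor of Algorithm 1 with the same weights.*

**Proof.** Set

$$\eta=\frac16+\frac1{40.9},\qquad \gamma=\frac\mu{2\eta},\qquad \varepsilon=\frac\mu{\eta\Theta},\qquad \alpha=\frac{\varepsilon}{40.9(1-\varepsilon)} .$$

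Then $5.4\eta\varepsilon=\beta$ and $\varepsilon\Theta=2\gamma$. Since $\mu\le1/40$, $\mu d\le1/2$ and $\Theta\ge2.16$, we have

$$\varepsilon<0.061,\qquad \alpha<\frac1{500},\qquad \varepsilon d<1.22.$$

The case $r_0=0$ is trivial. By homogeneity we may assume $\|r_0\|^2=1/\varepsilon$.

*Step 1: continuous time.* Given the sequence $(r_k)$, assign to its terms independent exponential holding times with rates $0.818\,r_k^T\Sigma r_k$. A rate of zero means an infinite holding time. Let $N_t$ be the number of steps completed by the time $(e^{2\gamma t}-1)/(2\gamma)$, and put

$$Z_t=e^{\gamma t}r_{N_t}.$$

This Markov process follows $\dot Z=\gamma Z$ between jumps, and it jumps from $z$ to $P_jz$ at rate $0.818\,w_jz_j^2$. On a bounded time interval $Z_t$ is bounded and $N_t$ is dominated by a Poisson variable. This justifies the expectations and differentiations below.

Let $v_i$ be the value of $z_j^2$ at the $i$th jump, where $j$ is the selected index and $z$ is the state just before the jump. By (2.1),

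$$\sum_{i\le N_t}v_i=\|Z_0\|^2-\|Z_t\|^2+2\gamma\int_0^t\|Z_s\|^2ds. \tag{3.7}$$

*Step 2: the weighted overlap does not increase.* Define

$$W_t=\exp\Big(\frac16\sum_{i\le N_t}(5.4-v_i)+\int_0^t\big[0.818\,Z_s^T\Sigma Z_s-\kappa(Z_s)\big]ds\Big),$$

and let $u_t(dz)=\mathbb E[W_t;\,Z_t\in dz]$. Put

$$\Phi(t)=\iint K(z,z')\,u_t(dz)u_t(dz'),\qquad\text{so that}\quad \Phi(0)=1.$$

We apply Dynkin's formula to two independent copies of $(Z_t,W_t)$. The jump rate for index $j$, multiplied by the jump factor of $W_t$, is $w_jf(z_j)$. The term $0.818\,Z^T\Sigma Z$ in $W_t$ cancels the total jump rate. The common dilation changes $K$ at the rate $-\gamma\|z-z'\|^2K$. Therefore

$$\Phi'(t)=\iint\Big[2\sum_jw_jf(z_j)K(P_jz,z')-\big(2\kappa(z)+\gamma\|z-z'\|^2\big)K(z,z')\Big]u_t(dz)u_t(dz').$$

Since $\gamma\ge\mu/2$, Lemma 3.2 gives $\Phi'\le0$. Hence $\Phi(t)\le1$.

By (3.1), $\Phi(t)$ is the squared $L^2$ norm of $\int G_z\,u_t(dz)$. Gaussian integration shows that $e^{-\eta\|z\|^2}=\int gG_z$, where $g$ is a multiple of $e^{-\eta\|Y\|^2/(1-\eta)}$ with

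$$\|g\|_{L^2}=(4\eta(1-\eta))^{-d/4}\le1.2^d.$$

The Cauchy–Schwarz inequality now gives

$$\mathbb E\big[W_te^{-\eta\|Z_t\|^2}\big]\le1.2^d. \tag{3.8}$$

*Step 3: the number of jumps.* Write $Z_{s,j}=a_j^TZ_s$. The exponential martingale

$$M_t=\exp\Big(\alpha\sum_{i\le N_t}(5.4-v_i)+0.818\int_0^t\sum_jw_jZ_{s,j}^2\big(1-e^{\alpha(5.4-Z_{s,j}^2)}\big)ds\Big)$$

has mean one. Let $p=(1-\varepsilon)/\varepsilon$, so that $p\alpha=1/40.9$ and $0.818\,p=1/(50\alpha)$.

For each real $s$, the quotient $(1-e^{\alpha s})/\alpha$ is nonincreasing in $\alpha>0$. As $\alpha<1/500$, this gives

$$0.818\,y^2+\frac{y^2}{50\alpha}\big(1-e^{\alpha(5.4-y^2)}\big)\ge c(y).$$

Together with (3.7) and $2\gamma\eta=\mu$, it implies

$$\begin{aligned}
\log(W_tM_t^p)&\ge\eta\sum_{i\le N_t}(5.4-v_i)+\int_0^t\big(\mu\|Z_s\|^2-\Theta\big)ds\\
&=5.4\eta N_t-\Theta t+\eta\|Z_t\|^2-\frac\eta\varepsilon .
\end{aligned}$$

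Multiply by $\varepsilon$ and exponentiate. Hölder's inequality and (3.8) yield

$$\mathbb E\,e^{\beta N_t-2\gamma t}\le e^\eta\,\mathbb E\Big[\big(W_te^{-\eta\|Z_t\|^2}\big)^\varepsilon M_t^{1-\varepsilon}\Big]\le e^\eta\,1.2^{\varepsilon d}\le2. \tag{3.9}$$

*Step 4: return to the iteration count.* Fix $k\ge1$ and $s\in(0,1]$, and let $\mathcal E_s$ be the event $\|r_k\|^2\ge s\|r_0\|^2$. On this event the first $k$ holding times have rates at least $0.818\,\mu s/\varepsilon$. By Markov's inequality, their sum is at most $2k\varepsilon/(0.818\,\mu s)$ with conditional probability at least $1/2$. In that case $N_t\ge k$ for the deterministic time $t$ defined by

$$e^{2\gamma t}=1+\frac{2k\varepsilon}{0.818\,\eta s}\le\frac{13(1+\beta k)}s .$$

Thus (3.9) gives $\frac12\Pr(\mathcal E_s)e^{\beta k}\le2e^{2\gamma t}$, and hence

$$\Pr(\mathcal E_s)\le\frac{52(1+\beta k)e^{-\beta k}}s .$$

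Integrating this bound over $e^{-\beta k}\le s\le1$, and using $\Pr(\mathcal E_s)\le1$ for smaller $s$, proves (3.6).

Finally, for $\delta\le1/20$ we have $-\log(1-\delta)\le1.026\,\delta<\beta$. □

**Remark 3.1.** Let $\sigma$ be the smallest nonzero singular value of $A$ after its columns are normalized. For uniform weights, Theorem 2.1(ii) gives

$$\beta\ge\frac{5\sigma^2}{2n(1+3\sigma^2)} .$$

The general one-step guarantee has exponent about $\sigma^2/n$, while uniform sampling has $\delta<2\sigma^2/n$. The theorem always compares methods with the same weights. When the column norms differ, it does not compare uniformly weighted RCDA with norm-weighted RCD.

**Remark 3.2.** The Kaczmarz error for a consistent system also obeys (2.1), with the normalized rows in place of the $a_j$. Theorem 3.1 therefore applies to the method of [12] with $p=2$.

## 4. The Gauss–Southwell method

In this section the columns have unit norm and $w_j=1/n$. The Gauss–Southwell rule selects an index maximizing $|a_j^Tr_k|$. From any given point it decreases the error at least as much as Algorithm 1 or 2. Its standard bound [6, 11], combined with Theorem 2.1(ii), is

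$$\|r_k\|^2\le(1-\lambda)^k\|r_0\|^2\le(1-\delta/2)^k\|r_0\|^2. \tag{4.1}$$

Stich, Raj and Jaggi [13] gave an example in which its one-step advantage over uniform sampling stays bounded. We show that its true rate can be worse than that of uniform sampling, and that the constant $1/2$ in (4.1) is sharp.

**Theorem 4.1.** *For every $\vartheta\in(1/2,1)$ there are a nonsingular matrix with unit columns, of order at least 20, and a nonempty open set of initial vectors from which the Gauss–Southwell rule meets no ties and satisfies*

$$\|r_k\|^2\ge(1-\vartheta\delta)^k\|r_0\|^2\qquad\text{for all }k\ge0.$$

**Proof.** We construct a stable greedy cycle for an inconsistent family of hyperplanes and then lift it by one dimension.

*Step 1: the hyperplanes.* Let $q\ge2$ be an integer, and put $L=20q$ and $T=4qL^2$. Arrange $2L^2$ orthonormal vectors in two $L\times L$ arrays $F$ and $F'$. List $F$ by rows, then $F'$ by rows, then $-F$ by columns, then $-F'$ by columns. Concatenate $q-1$ copies of this list and insert a zero vector after every $q-1$ terms.

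The resulting cyclic sequence $(p_k)_{k\in\mathbb Z/T\mathbb Z}$ has three properties.

* (a) Its sum is zero, and any $L$ consecutive terms contain exactly 20 zeros.
* (b) The nonzero vectors among any $L+1$ consecutive terms are orthonormal.
* (c) Between two windows of $L$ consecutive terms there are at most 8 pairs with inner product $-1$.

For (c), note that a window uses each array with only one sign. It meets at most two rows if that sign is positive, and at most two columns if it is negative. Each array therefore contributes at most four such pairs.

Take further orthonormal vectors $e_k$, $k\in\mathbb Z/T\mathbb Z$, orthogonal to the arrays, and let $\bar e$ be their mean. Put $\omega=1-1/(2L)$, and define $\alpha>0$ by $2\alpha^2=\omega^2-(L-20)/L^2$. Set

$$v_k=\alpha(e_k-e_{k+1})-\frac1L\sum_{s=1}^Lp_{k+s},\qquad y_k=\alpha(e_k-\bar e)+\sum_{s=0}^{L-1}\Big(1-\frac sL\Big)p_{k+s}.$$

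Then $\|v_k\|=\omega$, $v_k\perp p_k$ and $y_{k+1}=y_k-p_k-v_k$.

Consider $n=2L^2+T$ affine functions $g_j(y)=\nu_j^Ty+h_j$ with unit normals. For each array vector we take that vector as normal, with offset zero. For each $k$ we take

$$g_k(y)=\frac{v_k^T(y-y_{k+1})}\omega .$$

By (a), $\sum_kv_k=0$, and the $e_k$ components show that this is the only linear relation among the normals. Their span $\mathcal H$ has dimension $n-1$ and contains every $y_k$.

*Step 2: the cycle is strictly greedy.* The offsets of the functions $g_k$ satisfy

$$\omega h_k=\alpha^2+\frac1L\sum_{s=0}^{L-1}\Big(1-\frac sL\Big)\|p_{k+1+s}\|^2 .$$

The coefficients $1-s/L$ sum to $(L+1)/2$. Those at the 20 equally spaced zeros sum to between $9.5$ and $10.5$. Since $\frac12-\frac1L\le\alpha^2<\frac{\omega^2}2$ and $\omega^2\ge1-\frac1L$, we obtain

$$1-\frac{11}L\le\omega h_k<\omega^2-\frac8L. \tag{4.2}$$

Let $y$ be $y_k$ or $y_k-p_k$. Then $g_k(y)=\omega$. For $l\ne k$, properties (b) and (c) give $-1.1\le v_l^Ty\le8/L$, so (4.2) yields $|g_l(y)|<\omega$. Every array function has absolute value at most $1-1/L<\omega$, with one exception: if $p_k\ne0$, its array function has absolute value $1>\omega$ at $y_k$.

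Projection onto the farthest hyperplane therefore follows the cycle

$$y_k\ \longrightarrow\ y_k-p_k\ \longrightarrow\ y_{k+1},$$

where the first move is omitted if $p_k=0$. There are no ties, and every step has length at most one.

A full cycle uses all the normals. The linear part of its return map is thus a product of orthogonal projections with no common nonzero fixed vector in $\mathcal H$, and has norm less than one.

*Step 3: the matrix.* For $\varepsilon>0$, let $A$ have the columns

$$a_j=\frac{(\nu_j,\ \varepsilon h_j)}{\sqrt{1+\varepsilon^2h_j^2}}\in\mathcal H\oplus\mathbb R .$$

Write a residual as $r=t(\varepsilon y,1)$ with $t\ne0$. Then

$$a_j^Tr=\frac{\varepsilon t\,g_j(y)}{\sqrt{1+\varepsilon^2h_j^2}},$$

and the step (2.1) sends $y$ to $y-g_j(y)\nu_j+O(\varepsilon^2)$, uniformly on bounded sets.

By Step 2, there is an open ball about $y_0$ with the following properties for all sufficiently small $\varepsilon$. From this ball the Gauss–Southwell rule follows the same cycle of indices without ties, all selected values satisfy $g_j^2\le1+1/q$, and the return map sends the ball into itself. Since $\|r\|^2\ge t^2$, the corresponding open set of residuals satisfies

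$$\|r_{k+1}\|^2\ge\big(1-(1+1/q)\varepsilon^2\big)\|r_k\|^2\qquad\text{for all }k. \tag{4.3}$$

Before normalization, the Gram matrix of the columns is $\Gamma+\varepsilon^2hh^T$, where $\Gamma=(\nu_i^T\nu_j)$. The kernel of $\Gamma$ is spanned by the indicator vector of the $T$ indices $k$. First-order perturbation of this simple eigenvalue gives

$$n\lambda=\sigma_{\min}^2(A)=\frac{\varepsilon^2}T\Big(\sum_kh_k\Big)^2+O(\varepsilon^4).$$

In particular, $A$ is nonsingular for small $\varepsilon$. By (4.2) and Theorem 2.1(ii),

$$\liminf_{\varepsilon\to0}\frac\delta{\varepsilon^2}\ge\frac{2(1-11/L)^2}{1+1/(2q)} .$$

The right side tends to 2 as $q\to\infty$. Choosing $q$ large and then $\varepsilon$ small gives $(1+1/q)\varepsilon^2\le\vartheta\delta$, and (4.3) completes the proof. □

**Remark 4.1.** On these matrices $d\delta\to0$ as $\varepsilon\to0$. The guaranteed exponent of RCDA is then arbitrarily close to $5/2$ times the exponent of the Gauss–Southwell method from the above initial vectors.

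## 5. Numerical verification

This section proves Lemma 3.1. We establish a discrete version from thirteen explicit evaluations and then bound the discretization error.

**Proof of Lemma 3.1.** Write $S[F]=\frac12\sum_{y\in\frac12\mathbb Z}F(y)$. Call a positive function $V$ on $\frac12\mathbb Z$ *admissible* if

$$S[\varphi\psi]\,S[\zeta\psi]\le0.555\,S[V\psi^2]$$

for every rapidly decreasing real sequence $\psi$. Convex combinations and pointwise majorants of admissible functions are admissible.

For vectors in a real Hilbert space,

$$\langle p,v\rangle\langle q,v\rangle\le\tfrac12\big(\|p\|\|q\|+\langle p,q\rangle\big)\|v\|^2.$$

Taking $p=\varphi/\sqrt V$, $q=\zeta/\sqrt V$ and $v=\sqrt V\psi$ shows that $V$ is admissible whenever

$$J(V):=\sqrt{S[\zeta^2/V]\,S[\varphi^2/V]}+S[\zeta\varphi/V]\le1.11. \tag{5.1}$$

Table 1 lists the values of the even function $Q$. For $|y|\ge5$, its definition gives $Q(y)\ge0.17y^2-2.71$.

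**Table 1.** Values of $Q$, to three decimals.

| $y$ | 0 | 0.5 | 1 | 1.5 | 2 | 2.5 | 3 | 3.5 | 4 | 4.5 | 5 |
|---|---|---|---|---|---|---|---|---|---|---|---|
| $Q$ | −0.174 | −0.253 | −0.474 | −0.793 | −1.134 | −1.392 | −1.433 | −1.097 | −0.196 | 1.482 | 4.173 |

Put $D_\tau(y)=(y-\tau)^2$ for $\tau=0,0.5,\dots,2$, and $D_{2.5}(y)=\max\{2.5-y,0\}^2$. Table 2 gives upper bounds for the three sums in (5.1), obtained by direct summation. The terms with $|y|\ge6$ contribute less than $2\cdot10^{-4}$ to each sum and are covered by these bounds.

**Table 2.** Upper bounds for $V=\ell+Q+BD_\tau$.

| $B$ | $\ell$ | $\tau$ | $S[\zeta^2/V]$ | $S[\varphi^2/V]$ | $S[\zeta\varphi/V]$ | $J(V)$ |
|---|---|---|---|---|---|---|
| 0 | 4.1 | – | 0.327 | 3.65 | 0.012 | 1.105 |
| 1/2 | 2.655 | 0 | 0.497 | 2.50 | −0.016 | 1.099 |
| 1/2 | 2.655 | 0.5 | 0.477 | 2.60 | −0.010 | 1.104 |
| 1/2 | 2.655 | 1 | 0.426 | 2.87 | 0.004 | 1.110 |
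| 1/2 | 2.655 | 1.5 | 0.359 | 3.24 | 0.017 | 1.096 |
| 1/2 | 2.655 | 2 | 0.292 | 3.59 | 0.023 | 1.047 |
| 1/2 | 2.655 | 2.5 | 0.234 | 3.90 | 0.022 | 0.978 |
| 1 | 2.095 | 0 | 0.606 | 1.78 | −0.059 | 0.980 |
| 1 | 2.095 | 0.5 | 0.560 | 1.93 | −0.035 | 1.005 |
| 1 | 2.095 | 1 | 0.449 | 2.44 | 0.012 | 1.059 |
| 1 | 2.095 | 1.5 | 0.329 | 3.33 | 0.044 | 1.091 |
| 1 | 2.095 | 2 | 0.233 | 4.40 | 0.047 | 1.060 |
| 1 | 2.095 | 2.5 | 0.167 | 5.79 | 0.034 | 1.018 |

All thirteen functions are therefore admissible.

*Extension to all $B$ and $\tau$.* If $\tau=s\tau_1+(1-s)\tau_2$ lies between two consecutive nodes, then

$$sD_{\tau_1}+(1-s)D_{\tau_2}\le(y-\tau)^2+\frac1{16}.$$

If $\tau\ge2.5$, then $D_{2.5}\le(y-\tau)^2$. Negative $\tau$ follow by reflection. Moreover,

$$\Lambda(0)=4.1,\qquad \Lambda(\tfrac12)=2.655+\tfrac1{32},\qquad \Lambda(1)=2.095+\tfrac1{16}.$$

Hence $V=\Lambda(B)+Q+B(y-\tau)^2$ is admissible for every $\tau$ when $B\in\{0,\frac12,1\}$. Since $\Lambda$ is affine between these points, the same holds for all $B\in[0,1]$.

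*From sums to integrals.* We use the Poisson summation analysis of the trapezoidal rule [15]. Let $F$ be $e^{-\alpha(y-m)^2}$ or $(y-\tau)^2e^{-\alpha(y-m)^2}$, where $0<\alpha\le2.1$ and $m,\tau$ are arbitrary. Its Fourier transform satisfies

$$|\widehat F(4\pi k)|\le(1+s_k)e^{-s_k/2}\int F,\qquad s_k=\frac{8\pi^2k^2}\alpha\ge37.5k^2 .$$

As $S[F]=\sum_k\widehat F(4\pi k)$, it follows that

$$\Big|S[F]-\int F\Big|\le10^{-6}S[F]. \tag{5.2}$$

This estimate extends to nonnegative mixtures of such functions.

Now let $\psi$ be as in the lemma. By Table 1 and the bound for $|y|\ge5$, we have $V\ge\max\{0.7,(1+y^2)/15\}$ on the lattice. The function $V$ is a linear combination of

$$1,\qquad y^2,\qquad e^{-2y^2/999},\qquad y^2e^{-2y^2/999},\qquad (y-\tau)^2.$$

On the lattice, the absolute values of these terms sum to at most $V+21(1+y^2)\le316V$. Applying (5.2) term by term gives

$$\int V\psi^2\ge(1-3.2\cdot10^{-4})\,S[V\psi^2].$$

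Finally, put $\varphi_+=(y^2+\frac5{12})e^{-y^2/5}$. Since $S[\varphi_+^2]<17$, $S[\zeta^2]<1.3$ and $V\ge0.7$, the Cauchy–Schwarz inequality gives $S[\varphi_+\psi]\,S[\zeta\psi]\le7S[V\psi^2]$. By (5.2) and admissibility,

$$\begin{aligned}
\int\varphi\psi\int\zeta\psi&\le S[\varphi\psi]\,S[\zeta\psi]+2.1\cdot10^{-6}\,S[\varphi_+\psi]\,S[\zeta\psi]\\
&\le0.55502\,S[V\psi^2]\le\frac59\int V\psi^2 .
\end{aligned}$$

This proves the lemma. □

## 6. Conclusion

The angle probability criterion strictly improves the exact mean-square rate of the underlying fixed distribution on every linear system of rank at least 20. For uniform sampling, this proves the qualitative advantage observed in [16]. The Gauss–Southwell rule has no such property, and its convergence exponent can be arbitrarily close to half that of uniform sampling.

These results concern iteration counts and do not compare the cost of one iteration. Systems with $\delta>1/20$, all of which have rank below 20, are not covered by Theorem 3.1. We do not claim that the constants $36/35$ and $5/4$ are optimal. They are smaller than the gains observed in [16], and the best universal constant remains to be determined.
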